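# Asymptotically Optimal Bayesian Deconvolution of Point Processes With Long Random Impulse Responses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—Trellis methods for optimal deconvolution have a cost exponential in the length $L$ of the impulse response. We show that this cost can be avoided when the known response has independent, symmetric, sub-Gaussian taps with energy spread over its length. We assume white Gaussian noise, a known prior with finite signal variance, and a record containing the complete response to $T$ periods of pulse arrivals. As $L$ and $T/L$ grow, the mutual information per period converges to an explicit formula. At every pulse intensity and all but countably many signal-to-noise ratios, a bounded number of expectation propagation iterations computes the posterior marginals to any prescribed average accuracy, provided that $T/L$ is a large constant and $L$ is large. Each iteration takes nearly linear time. This includes regimes where the corresponding homogeneous recursion stalls far from the optimum.

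*Index Terms*—Bayesian methods, deconvolution, expectation propagation, pile-up, spatial coupling.

## I. INTRODUCTION

When pulses arrive at rate $\lambda$ and each lasts $L$ sampling periods, about $\lambda L$ of them overlap at any instant. Reverberation, multipath propagation and spreading filters can make this number very large.

Andrieu, Barat, and Doucet [1] treated overlapping pulses by placing a prior on their number, arrival times and marks, and sampling the posterior by reversible jump Markov chain Monte Carlo (MCMC). They proved geometric convergence, with constants that cannot be evaluated in practice. This leaves a basic question: *can the Bayesian answer be computed at reasonable cost when the overlap is large?*

Existing guarantees do not settle it. General results on trans-dimensional chains [20] do not give polynomial bounds here, and recent mixing bounds for birth and death dynamics require repulsive interactions and a spectral condition [10]. Trellis recursions [2], [9] are exponential in $L$. Local algorithms can approach the Bayes risk on amenable graphs [8], but their cost is exponential in the size of a neighborhood. For general designs, sparse regression can be hard under lattice assumptions [12]. For random filters [26], convex methods have recovery guarantees [13], but these do not reach the Bayes risk.

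More is known for matrices with much more randomness than a convolution. The mutual information is known for independent Gaussian entries [3], [22]. For rotationally invariant designs, it was predicted by the replica method [27] and proved under a high-temperature condition [16]. Message passing on such designs [17], [21] can stop at a suboptimal fixed point. Spatial coupling removes this obstruction by assembling independent random blocks into a band with a seed at one end [6], [14], [15], [25]. Convolutions with a diverging number of channels were related to coupled matrices in [5].

We prove that *a single time-invariant random filter achieves the same effect*. The seed is already present in the model of [1]: no pulse arrives before time zero. Under the assumptions of Section III-A, we determine the limiting mutual information. We then show that expectation propagation (EP) [18], [19] approaches the Bayes risk when $T/L$ is a large constant and $L\to\infty$, outside a countable set of signal-to-noise ratios. Neither sparsity nor separation of the pulses is required. We know of no earlier proof of either statement for a single convolution with a general non-Gaussian prior.

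The proof borrows the shifted potential argument of [6], [30] and the use of a coupled algorithm to identify a mutual information [3]. Two further ingredients are needed. One is a determinant identity for Toeplitz operators, which replaces the explicit potential of a block design. The other is a state evolution for deterministic matrices with spread-out resolvents and position-dependent variances. The closest universality results [7], [29] use moment expansions for matrix classes that do not include banded convolutions. We use a second-order Poincaré inequality [4] instead.

Section II states the problem, Section III gives its information limit, and Section IV presents the algorithm. Section V treats heavy pile-up, and Section VI concludes. Notation and proofs are in Appendices A and B.

## II. DECONVOLUTION PROBLEM

### A. Problem Statement

We take the sampling period and the noise variance equal to one. Pulses arrive on $(0,T]$ at the times $t_l$ of a Poisson process of rate $\lambda$, with independent and identically distributed (i.i.d.) marks $\xi_l$. We observe

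$$y_j=\sum_l h(j-t_l;\xi_l)+w_j,\qquad j=1,\dots,T+L-1,$$

where the $w_j$ are independent standard Gaussian variables. The response vanishes outside $[0,L)$ and has the form

$$h(k+\theta;\xi)=h_k^{\mathsf T}\varphi(\theta;\xi),\qquad k=0,\dots,L-1,\quad 0\le\theta<1,$$

with taps $h_k\in\mathbb R^p$ and a fixed function $\varphi$. For $p=1$, this is a train of $L$ echoes of an elementary pulse. Larger $p$ lets the shape change from one period to the next. Arrival times are not discretized.

Call $(i-1,i]$ cell $i$. Its content $c_i$ is the list of pairs $(i-t_l,\xi_l)$ of the pulses arriving in it. With $x_i=\sum_{(\theta,\xi)\in c_i}\varphi(\theta;\xi)$, the model becomes

$$y=Hx+w,\qquad (Hx)_j=\sum_{i=1}^T h_{j-i}^{\mathsf T}x_i. \tag{1}$$

### B. Estimation Aims

A *test function* $\psi(c)$ is either a bounded measurable function of a cell's content or a coordinate of $x$. For example, $\psi$ may indicate that a pulse arrived in a given subinterval with amplitude in a given range. We wish to compute $\mathbb E[\psi(c_i)\mid y,h]$ for $i=1,\dots,T$.

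## III. LONG RANDOM IMPULSE RESPONSES

### A. Assumptions

**(A1)** The $c_i$ are i.i.d. in a standard Borel space, with a known law $P$ that does not depend on $L$ or $T$. The vector $x=x(c)\in\mathbb R^p$ has a finite covariance matrix $\Sigma\succ0$.

**(A2)** We have $h_k=\sqrt\gamma\,\tilde h_k$, where $\gamma>0$ is the signal-to-noise ratio. The $pL$ coordinates $\tilde h_{k,a}$ are independent and symmetric. For some $c_0$ independent of $L$,

$$\mathbb E\tilde h_{k,a}^2=\sigma_k^2,\qquad \sum_k\sigma_k^2=1,\qquad \mathbb E\tilde h_{k,a}^{2n}\le(2n-1)!!\,(c_0/L)^n\quad(n\ge1).$$

The taps, pulses and noise are independent, and the observer knows the taps.

Gaussian taps and random signs, under any bounded envelope, satisfy (A2). We use only (1), (A1) and (A2), so Bernoulli–Gaussian trains and data symbols are covered too. Expectations include the taps unless stated otherwise.

### B. The Single-Cell Problem

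For a $p\times p$ matrix $A\succeq0$, suppose that one cell is observed through $r=Ax+A^{1/2}Z$, with $Z$ standard Gaussian. Its posterior is

$$\pi_A(dc\mid r)\propto\exp\left(r^{\mathsf T}x-\tfrac12x^{\mathsf T}Ax\right)P(dc). \tag{2}$$

Let $\eta_A(r)$ be the posterior mean of $x$, $m(A)$ its error covariance, and $I(A)$ the mutual information. Let $\operatorname{mmse}_\psi(A)$ be the minimum mean square error for $\psi$. We have $m(A)\succ0$, because (2) is equivalent to $P$.

Let $\zeta$ be a standard circular complex Gaussian vector in $\mathbb C^p$, and write $\ell(\cdot)=\frac12\log\det(\cdot)$. For $B\succ0$, set

$$\beta(A)=m(A)^{-1}-A,\qquad \alpha(B)=\left[\mathbb E(B+\gamma\zeta\zeta^*)^{-1}\right]^{-1}-B,$$

$$J(B)=\mathbb E\,\ell(B+\gamma\zeta\zeta^*),\qquad F(A,B)=I(A)+J(B)-\ell(A+B).$$

A *fixed point* is a pair with $A=\alpha(B)$ and $B=\beta(A)$. Define

$$\Phi(\gamma)=\min\{F(A,B):(A,B)\text{ is a fixed point}\}. \tag{3}$$

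A fixed point attaining (3) is called a *minimizer*.

### C. Information Limit

**Theorem 1:** Assume (A1) and (A2), and let $L\to\infty$ and $T/L\to\infty$.

1) For every $\gamma>0$, $T^{-1}I(c_1,\dots,c_T;y\mid h)\to\Phi(\gamma)$.

2) There is a countable set $\mathcal E$, depending only on the law of $x$, such that for $\gamma\notin\mathcal E$ the minimizer $(A^\star,B^\star)$ is unique and every test function satisfies

$$\liminf\frac1T\sum_i\mathbb E\operatorname{Var}(\psi(c_i)\mid y,h)\ge\operatorname{mmse}_\psi(A^\star).$$

*Proof:* See Appendix B.

## IV. BAYESIAN COMPUTATION

### A. Principle

EP alternates between a nonlinear estimate of each cell and a linear estimate of the whole record. Each step removes the contribution of its own input before passing on its result. The precision matrices must depend on the position $i$. Cells near time zero suffer less interference, and the resulting gain in precision travels through the record.

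### B. Algorithm

**EP algorithm for filtered point processes**

1. Initialization. Set $A_i^0=0$ and $r_i^0=0$ for all $i$.

2. Iteration $n=0,1,\dots$

   - For each cell, set $B_i^n=\beta(A_i^n)$ and
   $$\mu_i^n=(B_i^n)^{-1}\left[(A_i^n+B_i^n)\,\eta_{A_i^n}(r_i^n)-r_i^n\right].$$
   - With $\mathbf B^n=\operatorname{diag}(B_i^n)$ and $G_n=(\mathbf B^n+H^{\mathsf T}H)^{-1}$, compute
   $$\bar x^n=G_n(\mathbf B^n\mu^n+H^{\mathsf T}y).$$
   - With $\Gamma_i^n=\mathbb E[G_n]_{ii}$, set
   $$A_i^{n+1}=(\Gamma_i^n)^{-1}-B_i^n,\qquad r_i^{n+1}=(\Gamma_i^n)^{-1}\bar x_i^n-B_i^n\mu_i^n.$$

3. After $n$ iterations, return $\hat\psi_i^n=\int\psi(c)\,\pi_{A_i^n}(dc\mid r_i^n)$. ∎

An iteration requires $T$ single-cell expectations and one linear solve. The single-cell problem does not involve $L$ or $T$. It can be handled by quadrature or by a sampler like that of [1], with the acceptance ratio of [23].

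With probability tending to one, $\|H\|^2=O(\log L)$, by the standard bound for random trigonometric polynomials. Conjugate gradients with fast Fourier transforms then solve the linear system to accuracy $1/T$ in $O(T\log^3T)$ operations.

The matrices $A_i^n$ and $B_i^n$ depend on neither the data nor the realized taps. They can be tabulated beforehand to accuracy $o(1)$ in polynomial time, by averaging over $T$ simulated tap sequences.

### C. Optimality of the Algorithm

**Theorem 2:** Assume (A1) and (A2). Fix $\gamma\notin\mathcal E$, a test function $\psi$, $\kappa\ge1$ and $\varepsilon>0$. There exist $n$ and $L_0$ such that, whenever $L\ge L_0$ and $L\le T\le\kappa L$,

$$\frac1T\sum_i\mathbb E\left(\hat\psi_i^n-\psi(c_i)\right)^2\le\operatorname{mmse}_\psi(A^\star)+\varepsilon.$$

*Proof:* See Appendix B.

The excess risk of an estimator is its mean square distance from the posterior mean. The two theorems therefore give the following.

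**Corollary 1:** Assume (A1) and (A2), and fix $\gamma\notin\mathcal E$, $\psi$ and $\varepsilon>0$. There exists $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, there are $n$ and $L_0$ with

$$\frac1T\sum_i\mathbb E\left(\hat\psi_i^n-\mathbb E[\psi(c_i)\mid y,h]\right)^2\le\varepsilon$$

whenever $L\ge L_0$ and $\kappa_0L\le T\le\kappa L$.

*Remark 1:* The number of iterations does not depend on $L$, although the number of overlapping pulses diverges. It does depend on $\kappa$, and the proof gives no explicit value for $n$ or $L_0$.

## V. APPLICATION TO HEAVY PILE-UP

**Corollary 2:** Under (A1), every minimizer satisfies

$$\|m(A^\star)\|\le 2\gamma^{-1}e^{2I(\gamma\,\mathrm{Id})}. \tag{4}$$

In the Poisson model, if the marks lie in a bounded subset of $\mathbb R^d$ and $\varphi$ is Lipschitz, then $\|m(A^\star)\|\le C\gamma^{\lambda(d+1)-1}$ for $\gamma\ge1$.

*Proof:* See Appendix B.

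The quantity $\lambda(d+1)$ is the number of unknown real parameters per sample, or rate of innovation [28]. Whenever it is below one, the error in $x$ attained in Theorem 2 vanishes as $\gamma\to\infty$.

The following example shows that the boundary effect matters. Divide the sampling period into $p$ equal parts, let $\varphi$ be the $a$th unit vector on the $a$th part, and take $\lambda=p$. The coordinates of $x$ are then independent Poisson variables of mean one. Let $m_1$ and $\beta_1$ be the corresponding scalar functions.

The matrix $(b\,\mathrm{Id}+\gamma\zeta\zeta^*)^{-1}$ has the eigenvalue $1/b$ with multiplicity $p-1$. Hence $\alpha(b\,\mathrm{Id})$ is a multiple of the identity, at most $b/(p-1)$. If $p\ge1+\beta_1(1)$, the homogeneous recursion $A\leftarrow\alpha(\beta(A))$ started at zero never exceeds $\mathrm{Id}$. Its error per coordinate is thus at least $m_1(1)>0$ at every signal-to-noise ratio. In contrast, $I(\gamma\,\mathrm{Id})$ is bounded by the entropy of $x$, so the error level attained in Theorem 2 is $O(1/\gamma)$.

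## VI. CONCLUSIONS

For long random responses and records lasting a large fixed number of response lengths, the posterior marginals can be approximated in polynomial time at any pulse intensity, outside a countable set of noise levels. Our assumptions exclude short deterministic responses, such as the circuit response of [1], and unknown hyperparameters. We leave open the performance of the algorithm when $T/L$ grows quickly with $L$, and its extension to correlated taps.

## APPENDIX A
## NOTATION

- $|\cdot|$: Euclidean or Frobenius norm. $\|\cdot\|$: operator norm.
- $\mathrm{Id}$: identity matrix. $Q\circ Q'$: entrywise product.
- $A\preceq A'$: $A'-A$ is positive semidefinite. "Monotone" and "comparable" refer to this order.
- $G_{ij}$: the $p\times p$ block of $G$ for cells $i,j$. Bold letters denote block-diagonal matrices.
- $\|e\|_T^2=T^{-1}\mathbb E|e|^2$ for a random vector $e$.
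- $C$: a constant independent of $L$ and $T$.

## APPENDIX B
## PROOFS

We use two published results.

**Theorem 3 ([4, Th. 2.2]):** Let $\chi$ be a standard Gaussian vector and $f\in C^2$. Suppose that $f(\chi)$ has a finite fourth moment and variance $\sigma^2>0$. Its total variation distance from the Gaussian law with the same mean and variance is at most

$$2\sqrt5\,\sigma^{-2}(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}.$$

**Theorem 4 ([11]):** If $\mathbb E|V|^2<\infty$ and $Z$ is standard Gaussian and independent of $(V,W)$, then $I(V;\sqrt\rho V+Z\mid W)$ is concave in $\rho\ge0$, with derivative $\frac12\mathbb E|V-\mathbb E[V\mid\sqrt\rho V+Z,W]|^2$.

We also use Gaussian integration by parts, the Poincaré inequalities $\mathbb E|f-\mathbb Ef|^q\le C_q\mathbb E|\nabla f|^q$, and the covariance identity

$$\operatorname{Cov}(f(\chi),f'(\chi))=\mathbb E\langle\nabla f(\chi),\nabla f'(\chi')\rangle. \tag{5}$$

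Here $\chi'=\theta\chi+\sqrt{1-\theta^2}\chi''$, where $\chi''$ is an independent copy of $\chi$ and $\theta$ is independent and uniform on $[0,1]$.

The proof has three parts.

1) Lemmas 1–3 lead to Proposition 1, which shows that the matrices $A_i^n$ reach a minimizer.
2) Lemma 4 leads to Proposition 2, which shows that these matrices describe the actual errors.
3) Integrating the errors with Theorem 4 shows that no estimator does better.

For the last part, we add an observation $z_i=\sqrt s\,v(c_i)+Z_i'$ of each cell. Here $s\ge0$, the $Z_i'$ are independent standard Gaussian vectors, and $v$ is a square-integrable vector of which $x$ is a linear function. We include $z$ in the single-cell problem and in the algorithm. When needed, we display the parameters, as in $I_s$, $\beta_s$, $F_{\gamma,s}$ and $\Phi(\gamma,s)$.

Single-cell errors are continuous in $(A,s)$. Indeed, the law of $(c,A^{1/2}x+Z,z)$ is continuous in total variation, and square-integrable functions of $c$ can be truncated.

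### A. Propagation of Precision

Fix $0<b_-<b_+$ such that $b_-\mathrm{Id}\prec\Sigma^{-1}$ and $\beta_s(\gamma\,\mathrm{Id})\prec b_+\mathrm{Id}$. A *profile* on an integer interval $\Lambda$, possibly $\mathbb Z$, is a family with $b_-\mathrm{Id}\preceq B_i\preceq b_+\mathrm{Id}$. Let $H$ be the full convolution of inputs supported on $\Lambda$, and put

$$R=H^{\mathsf T}H,\qquad G=(\mathbf B+R)^{-1},\qquad \Gamma_i=\mathbb EG_{ii},$$

$$G^\circ=G-\boldsymbol\Gamma,\qquad \alpha_i^\Lambda(\mathbf B)=\Gamma_i^{-1}-B_i.$$

**Lemma 1:** For every $\varepsilon>0$, there is $K$ such that, for all $L$, $\Lambda$, profiles and $i$,

$$\mathbb E|G^\circ_{ij}|^2\le\varepsilon_j+\frac KL\mathbb 1\{|j-i|\le KL\}$$

for some $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j\le\varepsilon$. Moreover, $\mathbb E\max_j|G^\circ_{ij}|^2\le\varepsilon+KL^{-1/2}$.

*Proof:* Let $X=\mathbf B+R$, and expand a power of $X$ into words in $\mathbf B$ and $R$. Consider a word with $n$ factors $R$. An entry of its $(i,j)$ block is a sum of products of $2n$ taps with bounded deterministic coefficients. The lags satisfy

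$$\sum_{l=1}^n(k_l-k_l')=j-i. \tag{6}$$

By (A2), the expectation of a product of taps is nonnegative and is bounded by its value for independent $\mathcal N(0,\gamma c_0/L)$ taps. Wick's formula therefore bounds it by a sum over pairings. Each pair has one free lag and weight $C/L$.

Ignoring (6) gives $\mathbb E(X^n)_{aa}\le(Cn)^n$ for every scalar coordinate $a$. The averaged spectral measure $\nu_a$ of $X$ thus satisfies $\int e^{c\rho}\nu_a(d\rho)\le C$ for some fixed $c>0$. Polynomials times $e^{-c\rho/2}$ are dense in $C_0[b_-,\infty)$ [24]. For any $\delta>0$, we can therefore choose one polynomial $Q$ with $|1/\rho-Q(\rho)|\le\delta e^{c\rho/2}$ on this half-line. It follows that

$$\mathbb E\sum_j|G_{ij}-Q(X)_{ij}|^2\le C\delta^2. \tag{7}$$

The matrix $Q(X)$ has bandwidth at most $L\deg Q$. We claim that

$$\mathbb E|Q(X)_{ij}|^4\le C_Q/L^2\quad(j\ne i),\qquad \mathbb E|Q(X)_{ii}-\mathbb EQ(X)_{ii}|^2\le C_Q/L. \tag{8}$$

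For the first bound, each pairing is subject to four constraints (6). If one of their left sides vanishes identically, there is no solution, since $j\ne i$. Otherwise their rank is at least two, because each free lag occurs in at most two of them. Two factors of $L$ are lost.

For the second bound, two monomials are uncorrelated unless they share a tap. If a pairing links the two words, the constraint (6) of the first word is nontrivial. If it does not, the shared tap equates two free lags. In both cases one factor of $L$ is lost.

The lemma follows from (7) and (8). For the maximum, use $\max_{j\ne i}|Q(X)_{ij}|^2\le(\sum_{j\ne i}|Q(X)_{ij}|^4)^{1/2}$. ∎

**Lemma 2:**

1) The map $\alpha_i^\Lambda$ is nondecreasing, and $0\preceq\alpha_i^\Lambda\preceq\gamma\,\mathrm{Id}$. Also, $\alpha_i^\Lambda(\mathbf B|_\Lambda)\succeq\alpha_i^{\mathbb Z}(\mathbf B)$.

2) For every $\varepsilon>0$, there is $K$ such that

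$$|\alpha_i^\Lambda(\mathbf B)-\alpha_i^\Lambda(\mathbf B')|\le\varepsilon\sup_j|B_j-B_j'|+\frac KL\sum_{|j-i|\le KL}|B_j-B_j'|. \tag{9}$$

3) For the constant profile $B$, $\alpha_i^{\mathbb Z}\to\alpha(B)$ as $L\to\infty$. In particular, $\alpha$ is nondecreasing.

*Proof:* The derivative of $\alpha_i^\Lambda$ in a direction $(\Delta_j)$ is

$$\Gamma_i^{-1}\,\mathbb E\Big[\sum_jG_{ij}\Delta_jG_{ji}\Big]\Gamma_i^{-1}-\Delta_i=\Gamma_i^{-1}\,\mathbb E\Big[\sum_jG^\circ_{ij}\Delta_jG^\circ_{ji}\Big]\Gamma_i^{-1}.$$

This proves monotonicity. The inverse of a principal submatrix of a positive operator is at most the corresponding submatrix of its inverse. This gives the comparison with $\mathbb Z$, and also $G_{ii}\succeq(B_i+R_{ii})^{-1}$. Since $\mathbb ER_{ii}=\gamma\,\mathrm{Id}$, Jensen's inequality yields $(B_i+\gamma\,\mathrm{Id})^{-1}\preceq\Gamma_i\preceq B_i^{-1}$. Part 1) follows, and the derivative formula with Lemma 1 gives (9).

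For a constant profile, $G_{ii}$ is the average over $\omega\in[0,2\pi]$ of $(B+\hat h\hat h^*)^{-1}$, where $\hat h(\omega)=\sum_kh_ke^{\mathrm ik\omega}$. This vector has covariance $\gamma\,\mathrm{Id}$. Its pseudo-covariance $\gamma\sum_k\sigma_k^2e^{2\mathrm ik\omega}\mathrm{Id}$ tends to zero in $L^2(d\omega)$, because $\sum_k\sigma_k^4\le c_0/L$. By Lyapunov's central limit theorem, for uniform $\omega$,

$$\hat h(\omega)\to\sqrt\gamma\,\zeta\quad\text{in law}. \tag{10}$$

Part 3) follows. ∎

**Lemma 3:**

1) The map $\beta_s(A)$ is nondecreasing in $A$ and $s$.

2) For comparable $A,A'$ and comparable $B,B'$,

$$F(A',\beta(A))\le F(A,\beta(A)),\qquad F(\alpha(B),B')\le F(\alpha(B),B). \tag{11}$$

3) Minimizers exist. If $(A,B)$ is a fixed point for $(\gamma,s)$, then for all $\gamma',s'\ge0$,

$$\Phi(\gamma',s)\le F_{\gamma',s}(A,B),\qquad \Phi(\gamma,s')\le F_{\gamma,s'}(A,B). \tag{12}$$

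4) We have $\Phi(0,0)=0$ and $\Phi(\gamma,s)\le I_s(\gamma\,\mathrm{Id})$. For $s>0$, the latter is at most $I_s(0)+C/s$.

*Proof:* For $\Delta\succeq0$, an observation of precision $A+\Delta$ is equivalent to two conditionally independent observations of precisions $A$ and $\Delta$. Estimating the residual of the first linearly from the second gives $m(A+\Delta)\preceq(m(A)^{-1}+\Delta)^{-1}$. This is monotonicity in $A$. Monotonicity in $s$ is immediate.

Along the segment $A_\theta$ from $A$ to $A'$, Theorem 4 shows that the derivative of $F(A_\theta,\beta(A))$ is

$$\tfrac12\operatorname{tr}\left[(A'-A)\left\{(A_\theta+\beta(A_\theta))^{-1}-(A_\theta+\beta(A))^{-1}\right\}\right]\le0.$$

The second inequality in (11) follows in the same way from $\nabla J(B)=\frac12(\alpha(B)+B)^{-1}$.

Now start from a pair satisfying one of the fixed point equations, and enforce the two equations alternately. If the first update moves to a comparable matrix, the sequence is monotone and bounded, so it converges to a fixed point. By (11), $F$ never increases along it.

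Starting from $(\gamma\,\mathrm{Id},\beta(\gamma\,\mathrm{Id}))$ shows that the compact set of fixed points is nonempty. It also gives $\Phi\le I_s(\gamma\,\mathrm{Id})$, since $J(B)\le\ell(B+\gamma\,\mathrm{Id})$. Starting from a fixed point and changing one parameter gives (12), because $\alpha$ is monotone in $\gamma$ and $\beta$ is monotone in $s$. Finally, $m_s\preceq(C/s)\mathrm{Id}$, and $\gamma=0$ forces $A=0$. ∎

By (12), $\Phi$ is Lipschitz in each variable. Wherever a partial derivative exists at a positive value of its variable, every minimizer $(A,B)$ satisfies the corresponding identity

$$\partial_\gamma\Phi=\frac12\mathbb E\frac{\zeta^*B^{-1}\zeta}{1+\gamma\zeta^*B^{-1}\zeta},\qquad \partial_s\Phi=\frac12\operatorname{mmse}_v(A,s). \tag{13}$$

Here $\operatorname{mmse}_v$ is summed over the coordinates of $v$.

Call a minimizer $(A,B)$ *minimal* if no other minimizer $(A',B')$ has $A'\preceq A$. A minimizer with the least $\operatorname{tr}A$ is minimal.

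The lemmas also show that $A_i^n$ increases with $n$. Since $\alpha(b_-\mathrm{Id})\succ0$, for $n\ge1$ and large $L$ all $A_i^n$ lie in one compact set $\mathcal K$ of positive definite matrices.

**Proposition 1:** Fix $\gamma>0$, $s\ge0$, a minimal minimizer $(A^\star,B^\star)$, $\kappa$ and $\varepsilon>0$. There exist $n$ and $L_0$ such that $A_i^n\succeq A^\star-\varepsilon\,\mathrm{Id}$ for $L\ge L_0$ and $1\le i\le T\le\kappa L$.

*Proof:* Otherwise, for every $k$, the inequality fails at iteration $k$ for some $L_k\ge k$ and $T_k\le\kappa L_k$. It then fails at all earlier iterations too. We take limits in $L$ along a fixed free ultrafilter on this sequence.

*Step 1: A limiting recursion.* For a nonincreasing profile $b$ on $\mathbb R$, define

$$\alpha[b](\tau)=\lim\alpha^{\mathbb Z}_{\lfloor\tau L\rfloor}\big((b(j/L))_j\big).$$

Such profiles have bounded variation, so (9) makes this convergence locally uniform in $\tau$. The limit is continuous in $\tau$, monotone in $b$, and commutes with translations. It equals $\alpha(B)$ for $b\equiv B$, and satisfies

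$$|\alpha[b](\tau)-\alpha[b'](\tau)|\le\varepsilon'\sup|b-b'|+K(\varepsilon')\int_{|\tau'-\tau|\le K(\varepsilon')}|b-b'| \tag{14}$$

for every $\varepsilon'>0$.

Set $a^0=0$. Let $b^n$ equal $B^\star$ on $\tau\le0$ and $\beta(a^n)$ on $\tau>0$, and put $a^{n+1}=\alpha[b^n]$. By induction, $a^n\preceq A^\star$, and $a^n$ is nonincreasing in $\tau$ and nondecreasing in $n$. By (14), the limits satisfy $a=\alpha[b]$, with $b=\beta(a)$ on $\tau>0$. Their values $(A_\infty,B_\infty)$ at $+\infty$ form a fixed point, and $A_\infty\preceq A^\star$.

*Step 2: A determinant identity.* Let $b'$ be a step profile with values $B_{(0)}\succeq\dots\succeq B_{(q)}$ and jumps at $\tau_1<\dots<\tau_q$. We claim that

$$J(B_{(0)})-J(B_{(q)})=\sum_{k=1}^q\Big[\ell\big(\alpha[b'](\tau_k)+B_{(k-1)}\big)-\ell\big(\alpha[b'](\tau_k)+B_{(k)}\big)\Big]. \tag{15}$$

For profiles on $\mathbb Z$ differing at finitely many cells, put

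$$\mathcal D(\mathbf B',\mathbf B)=\mathbb E\,\ell\big((\mathbf B'+R)(\mathbf B+R)^{-1}\big)=\frac12\int_0^1\sum_i\operatorname{tr}\big[(B_i'-B_i)\Gamma_i(\mathbf B_\theta)\big]d\theta,$$

where $\mathbf B_\theta$ interpolates linearly. The determinant is that of a finite-rank perturbation of the identity, so $\mathcal D$ is additive along chains of profiles.

Let $\mathbf B$ sample $b'$, and let $\mathbf B^{[k]}$ be its shift by $k$ cells to the right. Since $R$ commutes with shifts,

$$\mathcal D(\mathbf B^{[1]},\mathbf B)=k^{-1}\mathcal D(\mathbf B^{[k]},\mathbf B).$$

On the right, the two profiles equal $B_{(0)}$ and $B_{(q)}$ on an interval of length $k-O(L)$, and differ at only $O(L)$ other cells. Let $k\to\infty$ and then $L\to\infty$. By Lemma 2, the right side tends to $J(B_{(0)})-J(B_{(q)})$.

On the left, only one cell changes at each jump. By (9), at the $k$th such cell,

$$\Gamma_i(\mathbf B_\theta)=\big(\alpha[b'](\tau_k)+B_{\theta,i}\big)^{-1}+o(1).$$

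Integration in $\theta$ proves (15).

*Step 3: The limit is a minimizer.* Given $\delta>0$, choose $0=\tau_1<\dots<\tau_q$ with $\tau_q>1/\delta$. Put $a_0=A^\star$, $a_k=a(\tau_k)$ for $k\ge1$, and $B_{(k)}=\beta(a_k)$. Since $a$ is continuous and has a limit at infinity, the points can be chosen so that $\sup|b'-b|\le\delta$.

By (14), $\alpha[b'](\tau_k)=a_k+O(\delta)$. Substituting $a_k$ in (15) costs only $O(\delta)$, because $\sum_k|B_{(k-1)}-B_{(k)}|\le pb_+$. Moreover, (11) gives

$$I(a_{k-1})-I(a_k)\ge\ell(a_{k-1}+B_{(k-1)})-\ell(a_k+B_{(k-1)}).$$

Sum these inequalities and add (15). The terms telescope, leaving

$$F(a_q,B_{(q)})\le F(A^\star,B^\star)+O(\delta).$$

Thus $(A_\infty,B_\infty)$ is a minimizer. Minimality gives $A_\infty=A^\star$, so $a\equiv A^\star$.

*Step 4: Return to the finite record.* Induction on $n$, using Lemma 2 and the monotonicity and continuity of $\beta$, gives

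$$A_i^n\succeq a^n(i/L)-o(1)\mathrm{Id}\succeq a^n(\kappa)-o(1)\mathrm{Id},$$

uniformly in $1\le i\le T$. Since $a^n(\kappa)\to A^\star$, this contradicts the choice of the sequence. ∎

### B. Errors of the Algorithm

Call a sequence of possibly random matrices *bounded* if their operator norms have a deterministic bound. A bounded sequence $Q$ is *negligible* if $\mathbb E|Q|^2=o(T)$, and *diffuse* if $\mathbb E|Q\circ Q|^2=o(T)$.

Negligible matrices are diffuse, and remain negligible after multiplication by bounded matrices. Diffuse matrices remain diffuse after multiplication by bounded block-diagonal matrices with blocks of fixed size.

**Lemma 4:** Let $M_0,\dots,M_k$ be deterministic diffuse matrices. Let $D_1,\dots,D_k$ be bounded block-diagonal matrices with $p\times p$ blocks and negligible means. Suppose that the entries of each $D_l$ form a $C^1$ function of a standard Gaussian vector, with bounded Jacobian. Then $\mathbb E[D_1M_1\cdots M_{k-1}D_k]$ is negligible and $M_0D_1M_1\cdots D_kM_k$ is diffuse.

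*Proof:* Splitting each matrix into $p^2$ matrices reduces the problem to $p=1$. At a negligible cost, we may take $D_l=\operatorname{diag}(d_l)$ with $\mathbb Ed_l=0$. We use induction on $k$. The second assertion is trivial for $k=0$.

For $l<k$, write $D_1M_1\cdots D_{k-1}M_{k-1}=P_lD_lQ_l$. The suffix $Q_l$ is diffuse by induction. Applying (5) to each entry of $d_k$ gives

$$\mathbb E[D_1M_1\cdots M_{k-1}D_k]=\sum_{l<k}\mathbb E[P_l(K_l\circ Q_l)],$$

where $K_l=\nabla d_l(\chi)\nabla d_k(\chi')^{\mathsf T}$ is bounded. Now

$$|K_l\circ Q_l|^2\le|K_l\circ K_l|\,|Q_l\circ Q_l|\le C\sqrt T\,|Q_l\circ Q_l|,$$

and the right side has mean $o(T)$. This proves the first assertion.

Consequently, $W=M_0D_1\cdots D_kM_k$ has a negligible mean. Write now $W=P_lD_lQ_l$ for $l\le k$, so that $P_l$ is diffuse by induction. The bounded Jacobians give

$$|\nabla W_{ij}|^2\le C\sum_l\big[(P_l\circ P_l)(Q_l\circ Q_l)\big]_{ij}.$$

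The Poincaré inequality with $q=4$ and the bound $\|Q\circ Q\|\le\|Q\|^2$ then yield

$$\sum_{i,j}\mathbb E(W_{ij}-\mathbb EW_{ij})^4\le C\sum_l\mathbb E|P_l\circ P_l|^2=o(T).\qquad∎$$

**Proposition 2:** Fix $\gamma>0$, $s\ge0$, $n\ge1$ and $\kappa$. Let $L\to\infty$ with $L\le T\le\kappa L$. If $\psi$ is a test function, or if $s>0$ and $\psi$ is a coordinate of $v$, then

$$\sum_i\mathbb E(\hat\psi_i^n-\psi(c_i))^2=\sum_i\operatorname{mmse}_\psi(A_i^n,s)+o(T). \tag{16}$$

Moreover,

$$\mathbb E|H(\bar x^n-x)|^2=\mathbb E\operatorname{tr}(HG_nH^{\mathsf T})+o(T). \tag{17}$$

*Proof:*

*Step 1: Error recursion.* Represent $(c_i,z_i)$ as a measurable function of a standard Gaussian vector $g_i$ of fixed dimension, independently over $i$. Put $u_i^n=r_i^n-A_i^nx_i$ and $e^n=\mu^n-x$. Then $u^0=0$ and

$$e_i^n=f_{A_i^n}(g_i,u_i^n),\qquad u^{n+1}=M_ne^n+N_nw, \tag{18}$$

where

$$f_A(g,u)=\beta(A)^{-1}\big[m(A)^{-1}(\eta_A(Ax+u,z)-x)-u\big],$$

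$$M_n=\boldsymbol\Gamma^{-1}G^\circ\mathbf B,\qquad N_n=\boldsymbol\Gamma^{-1}GH^{\mathsf T}.$$

The matrices on the right belong to iteration $n$. Both $M_n$ and $N_n$ are bounded uniformly in the taps, since $GRG\preceq G$. Using $G(\mathbf B+R)G=G$, we find

$$M_n\mathbf B^{-1}M_n^{\mathsf T}+N_nN_n^{\mathsf T}=\mathbf A^{n+1}+\boldsymbol\Gamma^{-1}G^\circ\boldsymbol\Gamma^{-1}-\mathbf BG^\circ\boldsymbol\Gamma^{-1}-\boldsymbol\Gamma^{-1}G^\circ\mathbf B. \tag{19}$$

If $U\sim\mathcal N(0,A)$ is independent of $g$, orthogonality of the posterior error to $Ax+U$ gives $\mathbb E[(\eta_A-x)U^{\mathsf T}]=m(A)A$. Hence

$$\mathbb Ef_A(g,U)=0,\qquad \mathbb E[f_A(g,U)U^{\mathsf T}]=0,\qquad \operatorname{Cov}f_A(g,U)=\beta(A)^{-1}. \tag{20}$$

For $A\in\mathcal K$, the posterior means in question are continuous in $(A,r,z)$ and grow at most linearly in $(r,z)$. For the growth bound, note that the exponent in (2) has posterior mean at least its prior mean, and is a uniformly concave quadratic in $x$. When $s>0$, the same argument applies to $v$.

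The mean square errors are thus bounded uniformly in the taps. By Lemma 1, $\mathbb E|G^\circ\circ G^\circ|^2=o(T)$. Subsequences and dominated convergence allow us to fix the taps and assume that each $G^\circ$, and hence each $M_n$, is deterministic and diffuse.

*Step 2: A smooth recursion.* The map $A\mapsto f_A(g,A^{1/2}Z)$ is continuous from $\mathcal K$ into $L^2$. For small $\delta$, approximate its image within $\delta$ by finitely many smooth compactly supported functions. Subtract their projections on constants and on $Z$, and normalize their covariances.

This gives functions $\tilde f_A$ that satisfy (20) exactly and lie within $C\delta$ of $f_A$ in $L^2$. Their values at zero and their first two derivatives are bounded uniformly in $A$. For $A=0$, make the same construction with a function of $g$ alone.

Let $\tilde e^n,\tilde u^n$ follow (18) with $\tilde f$ in place of $f$. They have bounded Jacobians in $(g,w)$. Put $D_n=\operatorname{diag}(\partial_u\tilde f_{A_i^n}(g_i,\tilde u_i^n))$.

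Suppose that $\mathbb ED_1,\dots,\mathbb ED_n$ are negligible, and let $S$ be deterministic and diffuse. By Lemma 4, the matrices

$$Q_k=SD_nM_{n-1}\cdots D_{k+1}M_k\quad(k<n),\qquad Q_n=S,$$

are diffuse. The chain rule expresses $\partial_g(S\tilde e^n)$ as a sum of the $Q_k$ times bounded block-diagonal matrices. It also gives

$$\nabla^2(S\tilde e^n)_a=\sum_{k\le n}\sum_{a'}(Q_k)_{aa'}\,Y_{k,a'}^{\mathsf T}\big(\nabla^2\tilde f_{k,a'}\big)Y_{k,a'}.$$

Here $\tilde f_{k,a'}$ is the function producing coordinate $a'$ of $\tilde e^k$, and $Y_{k,a'}$ is the Jacobian of its argument $(g_i,\tilde u_i^k)$. Since $\sum_{a'}Y_{k,a'}^{\mathsf T}Y_{k,a'}$ is bounded, this Hessian has norm at most $C\sum_k\max_{a'}|(Q_k)_{aa'}|$. Therefore

$$\partial_g(S\tilde e^n)\text{ is diffuse},\qquad \sum_a\mathbb E\|\nabla^2(S\tilde e^n)_a\|^4=o(T). \tag{21}$$

*Step 3: Induction.* We show that, for every $n$,

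$$|\mathbb E\tilde e^n|^2=o(T),\quad\text{and}\quad \mathbb ED_n,\ \ \operatorname{Cov}(\tilde e^n,w),\ \ \operatorname{Cov}(\tilde e^n)-(\mathbf B^n)^{-1}\ \text{ are negligible}. \tag{22}$$

All these quantities vanish for $n=0$. Assume (22) up to $n-1$. Then $|\mathbb E\tilde u^n|^2=o(T)$, and (19) shows that $\operatorname{Cov}(\tilde u^n)-\mathbf A^n$ is diffuse. By (21), $\operatorname{Cov}(\tilde u^n,g)=\mathbb E\partial_g\tilde u^n$ is diffuse, and the Hessians of $\tilde u^n$ are small on average.

Discard $o(T)$ cells so that these means, covariance errors and Hessian moments tend to zero uniformly on the rest. Apply Theorem 3 to linear combinations of the coordinates at one or two remaining cells. The vectors $(g_i,\tilde u_i^n)$ are then asymptotically distributed as $\mathcal N(0,\mathrm{Id})\otimes\mathcal N(0,A_i^n)$, and are asymptotically pairwise independent. Moments converge as well, because the Poincaré inequalities bound all centered moments. The same bounds show that the discarded cells contribute $o(T)$ to the sums below.

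By (20) and Gaussian integration by parts, $|\mathbb E\tilde e^n|^2=o(T)$ and $\mathbb ED_n$ is negligible. Lemma 4 then shows that

$$\operatorname{Cov}(\tilde e^n,w)=\sum_{k=1}^n\mathbb E[D_nM_{n-1}\cdots M_kD_k]\,N_{k-1}$$

is negligible.

It remains to treat $S=\operatorname{Cov}(\tilde e^n)-(\mathbf B^n)^{-1}$. It is bounded by the Poincaré inequality. Its entries tend uniformly to zero outside $o(T)$ rows and columns, so it is diffuse. We may therefore apply (21) to $u'=S\tilde e^n$.

Outside $o(T)$ cells, $(g_i,\tilde u_i^n,u_i')$ is asymptotically centered Gaussian, with $g_i$ uncorrelated with the other two vectors. In any limit, $u_i'$ is a linear function of $\tilde u_i^n$ plus an independent variable. By (20), $\mathbb E\langle\tilde e_i^n,u_i'\rangle\to0$. Summing over $i$ gives $\operatorname{tr}(S\operatorname{Cov}\tilde e^n)=o(T)$. Since $S$ is diffuse, also $\operatorname{tr}(S(\mathbf B^n)^{-1})=o(T)$. Subtraction gives $|S|^2=o(T)$, which completes the induction.

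*Step 4: Removing the smoothing.* Replace $g_i$ by an independent copy in $\tilde u_i^n$. The change has mean square at most $2\mathbb E|\partial_{g_i}\tilde u_i^n|^2$, whose average over $i$ tends to zero by (21). The new variable is independent of $g_i$ and has the same law as $\tilde u_i^n$. Step 3 therefore provides variables $U_i^n\sim\mathcal N(0,A_i^n)$, each independent of its own $g_i$, with $\|\tilde u^n-U^n\|_T\to0$. Hence

$$\|e^n-\tilde e^n\|_T\le\|f(g,u^n)-f(g,U^n)\|_T+C\delta+o(1),$$

where $f$ acts cell by cell.

The vectors $(x_i,z_i,U_i^n)$ are uniformly square integrable. By continuity and linear growth, the first term on the right is small whenever $\|u^n-U^n\|_T$ is small, uniformly in $\delta$. Induction in (18) now gives

$$\lim_{\delta\to0}\limsup_{L\to\infty}\big(\|u^n-U^n\|_T+\|e^n-\tilde e^n\|_T\big)=0.$$

The same argument allows errors $o(1)$ in the tables and linear solves. Applied to the posterior mean of $\psi$, it proves (16). Finally, (17) follows from (22) and $\bar x^n-x=G_n(\mathbf B^ne^n+H^{\mathsf T}w)$. ∎

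### C. Proofs of the Main Results

*Proof of Theorem 1:* Let $\mathcal I(\gamma,s)=T^{-1}I(c_1,\dots,c_T;y,z\mid h)$. By Theorem 4,

$$\partial_\gamma\mathcal I=\frac{\mathbb E|H(x-\mathbb E[x\mid y,z,h])|^2}{2\gamma T},\qquad \partial_s\mathcal I=\frac1{2T}\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(v(c_i)\mid y,z,h).$$

These derivatives are uniformly bounded. They are also at most the corresponding errors of the algorithm.

*Step 1: Records with $T=\kappa L$, $\kappa$ an integer.* Take a minimal minimizer $(A,B)$. By Proposition 1, a suitable iterate has $B_i^n\succeq B'$ for all $i$, where $B'=\beta(A-\varepsilon\,\mathrm{Id})$. The matrix

$$HG_nH^{\mathsf T}=\mathrm{Id}-\big(\mathrm{Id}+H(\mathbf B^n)^{-1}H^{\mathsf T}\big)^{-1}$$

increases if we replace $\mathbf B^n$ by the constant profile $B'$ and extend the input to all of $\mathbb Z$. There are fewer than $T+L$ samples. Thus (10), (13) and (17), with $\varepsilon\to0$, give

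$$\limsup_L\partial_\gamma\mathcal I(\gamma,0)\le(1+1/\kappa)\,\partial_\gamma\Phi(\gamma,0)$$

for almost every $\gamma$. Integrating from zero, with Fatou's lemma, yields

$$\limsup_L\mathcal I(\gamma,0)\le(1+1/\kappa)\Phi(\gamma,0). \tag{23}$$

Likewise, Proposition 1, (13) and (16) give $\limsup_L\partial_s\mathcal I\le\partial_s\Phi$ for almost every $s$. Integrate from $s$ to $s'$, and use $\mathcal I(\gamma,s')\ge I_{s'}(0)\ge\Phi(\gamma,s')-C/s'$. Letting $s'\to\infty$, we obtain

$$\liminf_L\mathcal I(\gamma,s)\ge\Phi(\gamma,s),\qquad s\ge0. \tag{24}$$

*Step 2: Longer records.* Put $K_T=I(c_1,\dots,c_T;y\mid z,h)$, so that $\mathcal I=I_s(0)+K_T/T$. We have $0\le K_T\le CT$ and

$$K_T+K_{T'}-CL\le K_{T+T'}\le K_T+K_{T'}.$$

The upper bound follows by revealing either of the two independent blocks. For the lower bound, discard the $L-1$ samples affected by both. This leaves two independent experiments, each of which has lost at most $\frac12L\gamma\operatorname{tr}\Sigma$ in information.

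Consequently, $|K_T/T-K_{\kappa L}/(\kappa L)|\le C/\kappa+C\kappa L/T$. Letting $\kappa\to\infty$ extends (24) to the regime of the theorem and removes the factor $1+1/\kappa$ from (23). This proves part 1).

*Step 3: The Bayes risk.* Let $(A_s,B_s)$ be a minimizer for $(\gamma,s)$. Concavity, Step 2 and (12) give

$$\liminf\partial_s\mathcal I(\gamma,0)\ge\frac{\Phi(\gamma,s)-\Phi(\gamma,0)}s\ge\frac{I_s(A_s)-I_0(A_s)}s\ge\frac12\operatorname{mmse}_v(A_s,s).$$

As $s\downarrow0$, any limit point $(A^\circ,B^\circ)$ is a minimizer for $(\gamma,0)$. Hence

$$\liminf\frac1T\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(v(c_i)\mid y,h)\ge\operatorname{mmse}_v(A^\circ). \tag{25}$$

*Step 4: Uniqueness.* By part 1), $\Phi(\cdot,0)$ is concave. Let $\mathcal E$ be the countable set where it is not differentiable, and take $\gamma\notin\mathcal E$. The first expression in (13) is strictly decreasing in $B$. Comparable minimizers therefore coincide, so every minimizer is minimal.

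Let $A^\circ$ come from (25) with $v=x$, and let $A'$ belong to any minimizer. Given $\varepsilon$, choose $\kappa$, then $n$, then $L$ large, with $T=\kappa L$. Proposition 1 makes every $A_i^n$ dominate both $A^\circ-\varepsilon\,\mathrm{Id}$ and $A'-\varepsilon\,\mathrm{Id}$. By (16) and (25), some cell has $\operatorname{tr}m(A_i^n)\ge\operatorname{tr}m(A^\circ)-\varepsilon$.

As $\varepsilon\to0$, we obtain a matrix $\bar A$ dominating $A^\circ$ and $A'$, with $m(\bar A)=m(A^\circ)$. Lemma 3 gives

$$0=m(\bar A)^{-1}-m(A^\circ)^{-1}\succeq\bar A-A^\circ.$$

Thus $A'\preceq\bar A=A^\circ$, and minimality gives $A'=A^\circ$.

Finally, apply (25) to $v=(\delta x,\psi)$ and let $\delta\to0$. This proves part 2). ∎

*Proof of Theorem 2:* Apply Proposition 1 to the unique minimizer at $s=0$. The conclusion follows from (16), because $\operatorname{mmse}_\psi$ is continuous and nonincreasing. ∎

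*Proof of Corollary 2:* By Lemma 3,

$$I(\gamma\,\mathrm{Id})\ge F(A^\star,B^\star)\ge F(0,B^\star)=\tfrac12\mathbb E\log\big(1+\gamma\zeta^*(B^\star)^{-1}\zeta\big).$$

Since $(B^\star)^{-1}\succeq m(A^\star)$ and $\mathbb E\log|\zeta_1|^2=-0.577\ldots>-\log2$, this gives (4).

In the Poisson model, quantize each arrival time and mark coordinate with mesh $\gamma^{-1/2}$. The quantized cell has entropy at most $\frac12\lambda(d+1)\log\gamma+C$. Given it, $x$ has expected conditional variance at most $C/\gamma$, so the remaining information is bounded. Hence $I(\gamma\,\mathrm{Id})\le\frac12\lambda(d+1)\log\gamma+C$, and (4) gives the second assertion. ∎

## REFERENCES

[1] C. Andrieu, É. Barat, and A. Doucet, "Bayesian deconvolution of noisy filtered point processes," *IEEE Trans. Signal Processing*, vol. 49, pp. 134–146, 2001.

[2] L. Bahl, J. Cocke, F. Jelinek, and J. Raviv, "Optimal decoding of linear codes for minimizing symbol error rate," *IEEE Trans. Inform. Theory*, vol. 20, 1974.

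[3] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[4] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[5] M. Daniels, C. Gerbelot, F. Krzakala, and L. Zdeborová, "Multi-layer state evolution under random convolutional design," in *Proc. NeurIPS*, 2022.

[6] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[7] R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.*, vol. 51, 2023.

[8] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313.

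[9] G. D. Forney, "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[10] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller, "Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps," arXiv:2606.28009.

[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[12] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," arXiv:2402.14645.

[13] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

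[15] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[16] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[17] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[18] T. P. Minka, "Expectation propagation for approximate Bayesian inference," in *Proc. UAI*, 2001.

[19] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, vol. 6, 2005.

[20] Q. Qin, "Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms," arXiv:2308.00139.

[21] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

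[22] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[23] A. Roodaki, J. Bect, and G. Fleury, "Note on the computation of the Metropolis-Hastings ratio for birth-or-death moves in trans-dimensional MCMC algorithms for signal decomposition problems," arXiv:1111.6245.

[24] M. H. Stone, "The generalized Weierstrass approximation theorem," *Math. Mag.*, vol. 21, 1948.

[25] K. Takeuchi, "Orthogonal approximate message-passing for spatially coupled linear models," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[26] J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron, and R. G. Baraniuk, "Random filters for compressive sampling and reconstruction," in *Proc. ICASSP*, 2006.

[27] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

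[28] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Processing*, vol. 50, 2002.

[29] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, vol. 34, 2024.

[30] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inform. Theory*, vol. 60, 2014.
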